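# A SHORT PROOF OF THE ADLER–COSARES THEOREM ON A SPECIAL CLASS OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Adler and Cosares showed that optimal solutions to a linear program with constraints $Ax=b$, $x\ge 0$, and to its dual, if they exist, can be found in $O(m^3n\log n)$ time when $b\ge 0$ and each column of the $m\times n$ matrix $A$ ($m\le n$) has at most two nonzero entries, at most one of them positive. We give a short, self-contained proof. It retains Megiddo's parametric search, but one observation about affine functions of a single variable replaces the structure theory of both Leontief systems and two-variable inequalities.

---

This note concerns the following dual linear programs (LPs).

**Problem P**

Minimize $c^Tx$ subject to $Ax=b$, $x\ge 0$.

**Problem D**

Maximize $b^Ty$ subject to $A^Ty\le c$.

Here $A\in\mathbb R^{m\times n}$ and $m\le n$. We assume throughout that $b\ge0$, that every column of $A$ has at most two nonzero entries, and that $A$ is *pre-Leontief*, meaning that no column has two positive entries. Time is measured in arithmetic operations and comparisons. An algorithm is *strongly polynomial* if its time is polynomial in $m$ and $n$ and, for rational data, the numbers it computes have length polynomial in that of the input.

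Adler and Cosares (1991) proved that such problems can be solved in $O(m^3n\log n)$ time. Their proof finds the range of each dual variable by the theorem of Shostak (1981) and the algorithms of Aspvall and Shiloach (1980) and Megiddo (1983). It then splits off a Leontief submatrix, using results of Dantzig (1955), Veinott (1968), and Cottle and Veinott (1972). Two further systems are solved, one for the unbounded dual variables and one for the primal solution.

Faster subroutines have since appeared (Cohen and Megiddo 1994a,b). The simplest deterministic one that we know within the required bound is the $O(m^2n\log n)$ feasibility algorithm of Hochbaum and Naor (1994). It still calls a procedure of Aspvall and Shiloach that locates a number relative to the feasible range of a variable; see Fukuda and Szedlák (2016) for an account. The simple algorithm of Karczmarz (2022) is randomized and relies on Shostak's theorem. Dadush et al. (2021) avoid parametric search, but their $O(m^2n^2)$ bound exceeds the required one when $n$ is large relative to $m$.

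The proof below treats **P** and **D** directly. It uses only weak duality, the Bellman–Ford recursion, and the construction of a lower envelope of lines. The plan of the algorithm, which is to compute a cycle bound at each node and then propagate these bounds, is Megiddo's (1983), in the form described by Karczmarz (2022, Section 1.2). Our contribution is the shorter argument that it solves both LPs. Section 1 sets up the tools, Section 2 contains the proof, and Section 3 compares it with the earlier ones.

## 1. PRELIMINARIES

### 1.1. Notation

We write $e_i$ for the $i$th unit vector of $\mathbb R^m$, compare vectors componentwise, and read $\log n$ as at least 1. A vector $z\in\mathbb R^m$ is called *feasible* if $A^Tz\le c$. No assumption is made on the rank of $A$.

### 1.2. The Graph of the System

Dividing a column and its cost by a positive number only rescales a primal variable. We may therefore assume that each column $k$ with a positive entry has the form $e_i-g_ke_j$ with $g_k\ge0$. If it has no negative entry, we take $j=i$ and $g_k=0$. We regard this column as an *edge* from $i$ to $j$ in a directed graph on the nodes $1,\dots,m$. Its constraint in **D** is

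$$y_i\le f_k(y_j),\qquad\text{where } f_k(t)=c_k+g_kt .$$

The remaining columns are nonpositive and are left out of the graph. If $z$ satisfies their constraints, then so does every $y\ge z$.

Let $W=(k_1,\dots,k_r)$ be a directed walk from $i$ to $j$. It may repeat nodes and edges, and it may be empty if $i=j$. Define

$$f_W(t)=f_{k_1}(f_{k_2}(\cdots f_{k_r}(t)\cdots))=c_W+g_Wt .$$

This function is nondecreasing, and it is the identity when $W$ is empty. Chaining the constraints along $W$ gives

$$z_i\le f_W(z_j)\quad\text{for every feasible } z. \tag{1}$$

Let $x_W\in\mathbb R^n$ be obtained from the zero vector by adding $g_{k_1}\cdots g_{k_{p-1}}$ to component $k_p$, for $p=1,\dots,r$. The sum $Ax_W$ telescopes, and we have

$$x_W\ge0,\qquad Ax_W=e_i-g_We_j,\qquad c^Tx_W=c_W. \tag{2}$$

### 1.3. Two Standard Procedures

Suppose that a real number $w_j$ is given for each node $j$ of a set $J$. The *value* of a walk $W$ ending at $j\in J$ is $f_W(w_j)$. Let $W_i^r$ be a walk of least value among those from $i$ to $J$ with at most $r$ edges, if there is one. For $i\in J$, the walk $W_i^0$ is empty. Since every $f_k$ is nondecreasing, we can take $W_i^r$ to be the best of those *candidates*

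$$W_i^{r-1}\qquad\text{and}\qquad kW_j^{r-1}\quad(k\text{ an edge from } i\text{ to a node } j) \tag{3}$$

that exist. This is round $r$ of the Bellman–Ford recursion (Bellman 1958). A walk is stored as its two coefficients, its last node, its first edge, and a pointer to the remainder, so a round takes $O(n)$ time.

We also use the following fact, which is proved by sorting lines by slope and scanning them once (see Preparata and Shamos 1985 on intersecting half-planes).

**Proposition 1.** *The lower envelope (pointwise minimum) of $d$ affine functions of one variable has at most $d-1$ breakpoints. These, and a minimizing function on each piece, can be found in $O(d\log d)$ time.*

## 2. A STRONGLY POLYNOMIAL ALGORITHM

### 2.1. Cycle Bounds and Feasibility

For a closed walk $C$, put

$$\varphi(C)=\begin{cases}c_C/(1-g_C)&\text{if } g_C<1,\\ \infty&\text{otherwise.}\end{cases}$$

The *cycle bound* $u_s$ is the minimum of $\varphi(C)$ over the closed walks at node $s$ with at most $m$ edges. The empty walk is included, and $u_s$ may be infinite. The whole proof rests on the following observation.

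**Lemma 1.** *Let $z$ be feasible and let $C$ be a closed walk at $s$. Then $z_s\le\varphi(C)$, and for every $t\ge z_s$,*

$$f_C(t)<t\quad\text{if and only if}\quad t>\varphi(C).$$

**Proof.** By (1), the affine function $f_C(t)-t$ is nonnegative at $z_s$. If $g_C\ge1$, it is nondecreasing, so it stays nonnegative for $t\ge z_s$. If $g_C<1$, it is strictly decreasing and its zero is $\varphi(C)$. ∎

In particular, $z\le u$ for every feasible $z$. The lemma also shows that going around a cycle cannot lower a number lying between $z_s$ and $u_s$. The recursion therefore behaves as it does for shortest paths without negative cycles.

**Lemma 2.** *Let $z$ be feasible, let $w\in\mathbb R^m$ satisfy $z\le w\le u$, and let $J$ contain all the nodes. Let $y_i$ be the least value of a walk from $i$ with fewer than $m$ edges. Then $y$ is feasible.*

**Proof.** By (1) and $w\ge z$, every walk from a node $i$ has value at least $z_i$. Hence $y\ge z$, and $y$ satisfies the constraints of the nonpositive columns.

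For an edge $k$ from $i$ to $j$, the number $f_k(y_j)$ is the value of a walk from $i$ with at most $m$ edges. It is thus enough to show that a walk $W$ from $i$ with exactly $m$ edges has value at least $y_i$.

Such a walk visits some node $s$ twice, so $W=QCR$, where $C$ is a nonempty closed walk at $s$. Let $v$ be the value of $R$ and put $t=\min(v,w_s)$. Then $z_s\le t\le u_s\le\varphi(C)$, so Lemma 1 gives $f_C(v)\ge f_C(t)\ge t$. The value of $W$ is therefore at least $f_Q(t)$. This number is the value of $QR$ or of $Q$, and both are walks from $i$ with fewer than $m$ edges. ∎

### 2.2. Computing the Cycle Bounds

**Lemma 3.** *Suppose that a feasible vector exists. For any node $s$, a closed walk $C_s$ at $s$ with at most $m$ edges and $\varphi(C_s)=u_s$ can be found in $O(m^2n\log n)$ time.*

**Proof.** Take $J=\{s\}$ and $w_s=t$. Call $C$ *best at $t$* if it minimizes $f_C(t)$ among the closed walks at $s$ with at most $m$ edges. For any such $C$,

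$$t>u_s\quad\text{if and only if}\quad t>\varphi(C). \tag{4}$$

The "if" part holds because $\varphi(C)\ge u_s$. Conversely, let $t>u_s$ and let $z$ be feasible, so that $t>z_s$. By Lemma 1, a walk attaining $u_s$ has value less than $t$. Then so does $C$, and Lemma 1 gives $t>\varphi(C)$. Thus, for a given $t$, we can *test* whether $t>u_s$ in $O(mn)$ time, by running $m$ rounds of (3).

Call a nonempty open interval $(p,q)$ a *bracket* if $p\le u_s$ and either $q>u_s$ or $q=\infty$. If a bracket is cut at $n$ or fewer points, then one of the pieces is a bracket. After sorting the points, we can find that piece by binary search with $O(\log n)$ tests.

Now run the recursion with $t$ unspecified. We maintain a bracket $I$ and walks $W_i^r$ that have least value for all $t\in I$ simultaneously. For $r=0$, take $I=(-\infty,\infty)$. In round $r$, the values of the candidates (3) are at most $n+m$ affine functions of $t$. Compute their lower envelope at each node. The envelopes have at most $n$ breakpoints in all. Cut $I$ at those lying in it, and replace $I$ by the piece that is a bracket. On this piece each envelope is given by a single candidate, which we take as $W_i^r$. A round, including its tests, takes $O(mn\log n)$ time.

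After $m$ rounds, $C_s=W_s^m$ is best at every $t\in I$. If $u_s=\infty$, then $\varphi(C_s)=\infty$ by the definition of $u_s$. Otherwise, $I$ contains points $t>u_s$ arbitrarily close to $u_s$, and (4) gives $u_s\le\varphi(C_s)<t$ for each of them. Hence $\varphi(C_s)=u_s$. ∎

### 2.3. Optimal Solutions

Suppose that **D** is feasible, and apply Lemma 3 to every node. Put $w_s=u_s$ if $u_s$ is finite and $w_s=M$ otherwise, where $M$ is a symbol for a large number. Run $m-1$ rounds of (3), with $J$ containing all the nodes. Each value is an affine function of $M$ with nonnegative slope, and we compare values first by slope and then by constant term. The resulting walks $W_i=W_i^{m-1}$ have least value for all sufficiently large $M$. Write their vector of values as

$$y(M)=M\alpha+\beta,\qquad \alpha\ge0 .$$

A fixed feasible $z$ satisfies $z\le w\le u$ once $M$ is large. By Lemma 2, $y(M)$ is feasible for all large $M$. Each of the $n$ inequalities $A^Ty(M)\le c$ therefore either holds for every $M$ or is a lower bound on $M$. Let $M^*$ be the largest of these bounds, or 0 if there are none. Then $y^*=y(M^*)$ is feasible.

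If $b^T\alpha>0$, then **D** is unbounded, and **P** is infeasible by weak duality. Otherwise, since $b\ge0$, we have $\alpha_i=0$ whenever $b_i>0$. For such an $i$, let $W=W_i$ end at $s$, and let $C=C_s$. The value of $W$ does not depend on $M$, so either $g_W=0$, or $u_s$ is finite and $g_C<1$. Define

$$x^i=\begin{cases}x_W&\text{if } g_W=0,\\[4pt] x_W+\dfrac{g_W}{1-g_C}\,x_C&\text{otherwise.}\end{cases}$$

In both cases (2) gives $x^i\ge0$, $Ax^i=e_i$ and $c^Tx^i=y_i^*$. Consequently,

$$x^*=\sum_{i:\,b_i>0}b_ix^i$$

satisfies $x^*\ge0$, $Ax^*=b$ and $c^Tx^*=b^Ty^*$. By weak duality, $x^*$ and $y^*$ are optimal.

The $m$ applications of Lemma 3 take $O(m^3n\log n)$ time, and the remaining steps take $O(mn)$. Every walk used has at most $m$ edges, so for rational data its coefficients and its vector $x_W$ have polynomial length. Every other number computed is obtained from these and the data by a bounded number of operations, or is a sum of at most $m$ such numbers. All lengths are therefore polynomial.

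Finally, we need not know in advance that **D** is feasible. Whatever the outcomes of its tests, the procedure of Lemma 3 returns some closed walk $C_s$ within the stated time, and we continue with $\varphi(C_s)$ in place of $u_s$. By the argument above, **D** is feasible exactly when the resulting $y(M)$ is feasible for all large $M$, and this can be checked in $O(n)$ time. This establishes the theorem of Adler and Cosares.

**Theorem 1.** *Let $A$ be an $m\times n$ pre-Leontief matrix, $m\le n$, with at most two nonzero entries in each column. Let $b\ge0$ and let $c$ be arbitrary. In $O(m^3n\log n)$ time, a deterministic, strongly polynomial algorithm either finds optimal solutions to **P** and **D** or determines that no such pair exists.*

In the uncapacitated generalized transshipment problem, each column has at most one positive and at most one negative entry. We may then replace $(A,b)$ by $(-A,-b)$, and we can ensure $m\le n$ by appending zero columns of zero cost. Their corollary follows as well.

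**Corollary.** *For an uncapacitated generalized transshipment problem with $b\ge0$ or $b\le0$, an optimal flow, if one exists, can be found in strongly polynomial time.*

## 3. REMARKS

Several devices above come from earlier work. Bounds derived from closed walks are due to Shostak (1981). Testing a trial value by propagating it and inspecting a slope goes back to Aspvall and Shiloach (1980). The shrinking interval in Lemma 3 is the parametric search of Megiddo (1979, 1983), which Oldham (2001) also combined with the Bellman–Ford recursion for generalized shortest paths. Adler and Cosares form a primal solution by adding solutions of $Ax=e_i$, and the symbol $M$ is the usual big-$M$ device.

The proof is shorter than the earlier ones for three reasons.

1. It never characterizes the feasible range of a variable or locates a number relative to that range. Lemma 1 justifies both the test (4) and the removal of cycles in Lemma 2. These few lines do the work for which the proofs cited in the introduction call on Shostak's theorem or the general Aspvall–Shiloach procedure. No variables are eliminated, so no back substitution is needed, and the bound on the lengths of numbers is immediate.

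2. Lemma 2 allows any starting vector between a feasible vector and $u$. Bounded and unbounded variables are therefore handled together, and the nonpositive columns matter only in the final feasibility check and the choice of $M^*$. The Leontief decomposition and the second inequality system disappear.

3. The walks that give $y^*$ also give a primal solution with the same objective value. No third system is solved, and neither strong duality nor the existence of a maximal solution is invoked.

The running time is that of the original theorem, and the methods of Hochbaum and Naor and of Cohen and Megiddo remain faster. We do not know an equally short proof of Theorem 1 that avoids parametric search.
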